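# PROXIMAL MAPPING FOR NONCONVEX SYMMETRIC PENALTIES IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the proximal mapping of a symmetric penalty of bounded algebraic type can be computed globally in polynomial time, with no convexity or regularity assumption. The class consists of the nonnegative semialgebraic functions of a fixed number of truncated power sums. It contains the indicator of every set defined by symmetric polynomials of fixed degree. It also contains combinations of the $\ell_0$, $\ell_p$, MCP, SCAD, norm-ratio and top-$k$ penalties with constraints on the same quantities, and a sorted $\ell_1$ term may be added. The algorithm returns an exactly feasible, $\varepsilon$-optimal point in time polynomial in the input size and $\log(1/\varepsilon)$. More generally, once the order of the entries is prescribed, we can minimize over a box the sum of such a penalty and any Lipschitz semialgebraic function of a fixed number of linear forms. The proof combines a degree principle for ordered vectors with rational approximations that preserve power sums exactly. We also determine which separable piecewise power penalties remain tractable over arbitrary convex symmetric sets.

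## 1. Introduction.

Proximal methods for sparse optimization require, at every iteration, a global solution of

$$\min_{\mathbf u\in\mathbb R^n}\ \tfrac12\|\mathbf u-\mathbf x\|_2^2+G(\mathbf u),\tag{1.1}$$

where $G$ collects the penalties and the constraints. In many models $G$ is invariant under permutations, but neither convex nor separable. Problem (1.1) is then a global optimization problem in $n$ variables.

Beck and Hallak [5, 6] solved (1.1) when $G$ combines the $\ell_0$-norm with a convex symmetric set that is nonnegative or invariant under sign changes. Their argument has two steps. Symmetry determines the order of the entries of a solution. Given this order, only $n+1$ supports are possible, and each leads to a convex problem. The first step holds for nonconvex sets too; see [10]. The second fails as soon as, for instance, $\|\mathbf u\|_0$ is replaced by $\sum_i|u_i|^{1/2}$.

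Other nonconvex penalties have been studied one family at a time. The work [14] treats scale-invariant functions, [11] develops pooling methods for sorted penalties, and [13] studies when duality handles affine constraints. Projection onto the $\ell_p$-ball with $p<1$ was posed as a problem in [2]. The method of [22] converges to a stationary point of that problem, and that of [21] is exact when there is no duality gap.

A general tool for nonconvex symmetric problems is the degree principle of Timofte [19] and Riener [17]. A nonempty set defined by symmetric polynomials of fixed degree contains a point with boundedly many distinct entries, so feasibility reduces to problems of fixed dimension. The principle does not apply to (1.1), because $\mathbf x$ breaks the symmetry. For example, if $G(\mathbf u)=\frac13\sum_i|u_i|^3$ and the numbers $1+4x_i$ are distinct primes, then the solution is $u_i=(\sqrt{1+4x_i}-1)/2$. Its entries are all different. Their sum has algebraic degree $2^n$, which also obstructs direct algebraic elimination.

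This paper shows that (1.1) is nevertheless tractable in the generality of the degree principle. We study the *ordered problem*

$$\text{(O)}\qquad \min\{\phi(\mathbf C\mathbf u)+g(\mathbf u):\ R\ge u_1\ge\dots\ge u_n\ge -R\}.$$

Here $\mathbf C$ is an arbitrary matrix with a fixed number of rows, $\phi$ is Lipschitz and semialgebraic, and $g$ is a *power-sum function* (Definition 2.2), which may be discontinuous and extended-valued. The main results are as follows.

- Problem (O) can be solved to accuracy $\varepsilon$, with exact feasibility, in time polynomial in the input size and $\log(1/\varepsilon)$ (Theorem 5.1). Without the order constraints it is NP-hard.
- The same guarantee holds for (1.1) (Theorem 5.2). In particular, it holds for the nearest point problem on any set defined by symmetric polynomials of fixed degree.
- The order need not be prescribed when $\phi$ is concave (Theorem 5.4). This extends the tractability of the leading sparse principal component of a fixed-rank matrix [1, 8] to all power-sum penalties and constraints.

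To our knowledge, no general polynomial bound was known for these problems. The results concern complexity: the exponent is large and grows with the type of $g$, and we make no claim of practical speed. Transcendental penalties, such as the logarithmic one, are not covered.

**Paper layout.** Section 2 defines power-sum functions and collects the tools used later. Section 3 proves a degree principle for ordered vectors. Section 4 turns it into a short list of rational maps in boundedly many variables. The algorithms are given in Section 5, and Section 6 examines the assumptions. Two technical lemmas are proved in the appendix.

**Notation.** An *index interval* is a set of consecutive elements of $[n]=\{1,\dots,n\}$. The subvector $\mathbf u_J$ and the submatrix $\mathbf C_J$ consist of the entries and the columns indexed by $J$. The operations $|\mathbf u|$ and $\mathbf w^b$ act componentwise. We write $\|\mathbf C\|_1$ for the sum of the absolute values of the entries of $\mathbf C$, so that $\|\mathbf C\mathbf v\|_2\le\|\mathbf C\|_1\|\mathbf v\|_\infty$.

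The integers $1\le b\le d$ are fixed unless stated otherwise. A count is *bounded* if it is at most a function of $d$. We set

$$p_l(\mathbf w)=\sum_i w_i^l,\qquad \mathbf p(\mathbf w)=(p_1(\mathbf w),\dots,p_d(\mathbf w)).$$

Running times refer to the bit model. Numerical inputs, including the accuracy $\varepsilon\in(0,1]$, are rationals written in binary.

## 2. Mathematical Preliminaries.

**2.1. Orders.** Let $K_n=\{\mathbf u:u_1\ge\dots\ge u_n\}$, and let $\mathbf u^\downarrow\in K_n$ be the sorted rearrangement of $\mathbf u$. The following facts are classical. Part (c) combines the optimality conditions for projection onto $K_n$ with the min–max formula of isotonic regression [3, Chapter 1].

**Lemma 2.1 (properties of ordered vectors).**

*(a) If $\mathbf x\in K_n$, then $\mathbf x^T\mathbf u\le\mathbf x^T\mathbf u^\downarrow$ for every $\mathbf u$.*

*(b) $\|\mathbf u^\downarrow-\mathbf v^\downarrow\|_\infty\le\|\mathbf u-\mathbf v\|_\infty$ for all $\mathbf u,\mathbf v$.*

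*(c) Let $\mathbf x\in\mathbb R^n$ and $\mathbf y\in K_n$ satisfy $y_i-x_i=\mu_i-\mu_{i-1}$ for all $i$. Suppose that $\mu_0=\mu_n=0$, and that $\mu_i\ge0$ and $\mu_i(y_i-y_{i+1})=0$ for $0<i<n$. Then*

$$y_i=\min_{j\le i}\max_{k\ge i}\frac{x_j+\dots+x_k}{k-j+1}.$$

**2.2. Power-Sum Functions.** A *formula* is a Boolean combination of polynomial equations and inequalities with integer coefficients. Degrees count in unary toward its size. A semialgebraic function is specified by a formula for its epigraph.

**Definition 2.2 (power-sum functions).** *For $\mathbf u\in\mathbb R^n$, put $w_i=\operatorname{sign}(u_i)|u_i|^{1/b}$. For $\mathbf t\in\mathbb R^d$, let $\mathbf S(\mathbf u,\mathbf t)$ be the vector of the sums*

$$\sum_{i:\,u_i<t_j}w_i^l,\qquad\sum_{i:\,u_i=t_j}w_i^l,\qquad\sum_{i:\,u_i>t_j}w_i^l\qquad(1\le j\le d,\ 0\le l\le d),$$

*where $0^0=1$. A **power-sum function of type $d$** is a function*

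$$g(\mathbf u)=\inf_{\mathbf t\in\mathbb R^d}\Phi(\mathbf t,\mathbf S(\mathbf u,\mathbf t)),$$

*where $\Phi$ is semialgebraic with values in $[0,\infty]$.*

The function $\Phi$ is part of the input, and neither the number nor the degrees of its defining polynomials are restricted. Through infinite values, $\Phi$ can fix a threshold $t_j$, or tie it to an order statistic by means of the counts ($l=0$). Table 1 lists examples.

Table 1. *Power-sum functions of bounded type.*

| Function | Thresholds |
|---|---|
| $\Vert\mathbf u\Vert_0$, $\Vert\mathbf u\Vert_p^p$, $\Vert\mathbf u\Vert_p/\Vert\mathbf u\Vert_q$, $\Vert\mathbf u\Vert_1-\Vert\mathbf u\Vert_2$ (fixed rationals $p,q>0$) | $0$ |
| MCP, SCAD, capped $\ell_1$ | the breakpoints |
| $\Vert\mathbf u\Vert_\infty$; sum of the $k$ largest or smallest magnitudes (any $k$) | $0$ and $\pm$ an order statistic |
| indicator of the vectors with at most $d$ distinct entries | the values |
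| indicator of a set defined by symmetric polynomials of degree at most $d$ | arbitrary |

The last row follows from Newton's identities. Any bounded number of these quantities may be combined by a nonnegative semialgebraic function, or subjected to semialgebraic constraints. In particular, the class contains the indicators of all the sets for which [6] establishes second order monotonicity.

The points $0,t_1,\dots,t_d$ divide $\mathbb R$ into at most $2d+3$ points and open intervals, called the *cells* of $\mathbf t$.

**Remark 2.3.** The vector $\mathbf S(\mathbf u,\mathbf t)$ is unchanged if every $u_i$ moves within its cell and, for each cell, the power sums $p_1,\dots,p_d$ of the corresponding $w_i$ are preserved.

**2.3. Review of Results from Real Algebraic Geometry.** The next lemma is the standard argument behind the degree principle; compare [17].

**Lemma 2.4 (few distinct entries).** *For every $\mathbf w\in[\alpha,\beta]^n$ there is $\mathbf w'\in[\alpha,\beta]^n$ with $\mathbf p(\mathbf w')=\mathbf p(\mathbf w)$ and at most $d+2$ distinct entries.*

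*Proof.* Let $\mathbf w'$ maximize $p_{d+1}$ over the compact set $\{\mathbf v\in[\alpha,\beta]^n:\mathbf p(\mathbf v)=\mathbf p(\mathbf w)\}$. Suppose that it has $d+1$ distinct entries in $(\alpha,\beta)$. The Jacobian of $(p_1,\dots,p_{d+1})$ in these entries is a scaled Vandermonde matrix, and so is invertible. By the inverse function theorem, $p_{d+1}$ can be increased with $\mathbf p$ fixed, a contradiction. □

An *algebraic point* is represented by rational functions of one real root of an integer polynomial. It can be approximated to any number of bits in time polynomial in that number and in the size of its representation.

**Theorem 2.5 ([4, Chapters 13 and 14]).** *Fix $N$. The following tasks take polynomial time.*

*(a) Given a quantified formula with at most $N$ free variables and $N$ quantifiers, compute an equivalent formula without quantifiers.*

*(b) Given a list of integer polynomials in $N$ variables, compute all the sign vectors that it attains on $\mathbb R^N$, together with an algebraic point attaining each.*

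We represent a *rational function* by a pair of integer polynomials, not necessarily coprime. It is *defined* where its denominator is nonzero. In boundedly many variables, the sum of a list of rational functions can be computed in polynomial time. Indeed, under multiplication the degrees and the logarithms of the $\ell_1$-norms of the coefficient vectors are subadditive, and the number of monomials is polynomial in the degree.

## 3. An Ordered Degree Principle.

In this section and the next we treat the entries that lie in one positive cell. Fix $\mathbf C\in\mathbb R^{d\times n}$.

**Definition 3.1 (substitutes).** *Let $\mathbf v\in K_n$ have positive entries. A vector $\mathbf w\in K_n$ is an **$\varepsilon$-substitute** of $\mathbf v$ if*

$$\mathbf w\in[v_n,v_1]^n,\qquad\mathbf p(\mathbf w)=\mathbf p(\mathbf v),\qquad\|\mathbf C(\mathbf w^b-\mathbf v^b)\|_2\le\varepsilon.$$

A substitute with few distinct entries need not exist. We show that there is one described by few parameters. For $\boldsymbol\nu\in\mathbb R^d$, an index interval $J$ and $i\in J$, put

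$$m_{jk}(\boldsymbol\nu)=\frac1{k-j+1}\sum_{l=j}^k(\mathbf C^T\boldsymbol\nu)_l,\qquad y_{J,i}(\boldsymbol\nu)=\min_{j\in J,\,j\le i}\ \max_{k\in J,\,k\ge i}m_{jk}(\boldsymbol\nu).\tag{3.1}$$

**Definition 3.2 (patterns).** *A **pattern** is a partition of $[n]$ into at most $4d+3$ index intervals, each marked **flat** or **curved**. A positive vector $\mathbf w\in K_n$ **follows** the pattern if there are $\boldsymbol\nu\in\mathbb R^d$ and a polynomial $q$ of degree $d$ such that, with $h(s)=q(s)/s^{b-1}$:*

*(i) $\mathbf w$ is constant on every flat interval;*

*(ii) for every curved interval $J$, we have $h'>0$ on $[\min\mathbf w_J,\max\mathbf w_J]$ and $h(w_i)=y_{J,i}(\boldsymbol\nu)$ for all $i\in J$.*

**Theorem 3.3 (ordered degree principle).** *For every $\varepsilon>0$, every positive $\mathbf v\in K_n$ has an $\varepsilon$-substitute that follows a pattern.*

*Proof.* Let $\alpha=v_n$, $\beta=v_1$ and $\tau=\varepsilon^2/(2n\beta^{d+1})$. We use the variables $\mathbf u=\mathbf w^b$. Since $\alpha>0$, all the functions below are smooth in $\mathbf u$. Let $\mathbf u$ minimize

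$$\Psi(\mathbf u)=\tfrac12\|\mathbf C(\mathbf u-\mathbf v^b)\|_2^2+\tau p_{d+1}(\mathbf w)$$

subject to $\mathbf u\in K_n\cap[\alpha^b,\beta^b]^n$ and $\mathbf p(\mathbf w)=\mathbf p(\mathbf v)$. The feasible set is compact and contains $\mathbf v^b$. As $\Psi(\mathbf u)\le\Psi(\mathbf v^b)\le\varepsilon^2/2$, the vector $\mathbf w$ is an $\varepsilon$-substitute of $\mathbf v$.

Call a maximal index interval on which $\mathbf w$ is constant a *level*, and let $I=\{i:\alpha<w_i<\beta\}$. If $I$ contains fewer than $d$ levels, mark all levels flat and we are done. Otherwise, freeze the entries outside $I$. The remaining active constraints are the $d$ power-sum equations and the inequalities $u_i\ge u_{i+1}$ within the levels in $I$.

*Independence of the constraints.* Suppose that a linear combination of the active gradients vanishes, with coefficient $\theta_l$ for $p_l$. Sum its entries over a level with value $s$. The order constraints contribute zero, and $\partial p_l/\partial u_i=(l/b)w_i^{l-b}$, so $\sum_l l\theta_ls^{l-1}=0$. This polynomial has degree less than $d$ and at least $d$ roots, so all $\theta_l$ vanish. The gradients of the order constraints are linearly independent, so the combination is trivial. The first and second order necessary conditions [7, Proposition 3.3.1] therefore apply.

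*First order conditions.* Let $\boldsymbol\nu=\mathbf C(\mathbf v^b-\mathbf u)$. There are multipliers $\theta_l\in\mathbb R$ and $\mu_i\ge0$ such that

$$h(w_i)-(\mathbf C^T\boldsymbol\nu)_i=\mu_i-\mu_{i-1}\qquad(i\in I).\tag{3.2}$$

Here $\mu_i=0$ unless $i$ and $i+1$ belong to the same level in $I$, and

$$h(s)=\frac{q(s)}{s^{b-1}},\qquad q(s)=\frac1b\Big(\tau(d+1)s^d+\sum_{l=1}^d l\theta_ls^{l-1}\Big).$$

Since $\tau>0$ and $b\le d$, both $q$ and $s^bh'(s)=sq'(s)-(b-1)q(s)$ have degree exactly $d$. Thus $h'$ has at most $d$ positive zeros.

*Second order conditions.* The Hessian of the Lagrangian in $\mathbf u_I$ is

$$\mathbf C_I^T\mathbf C_I+\operatorname{Diag}\Big(\frac{h'(w_i)}{b\,w_i^{b-1}}\Big)_{i\in I}.$$

It is positive semidefinite on the subspace orthogonal to all active gradients. Suppose that $h'<0$ on more than $2d$ levels in $I$. The vectors supported on these levels and constant on each form a space of dimension greater than $2d$. Some nonzero vector in this space is annihilated by the $d$ power-sum gradients and the $d$ rows of $\mathbf C_I$. It is also orthogonal to the gradients of the active order constraints. The Hessian is negative on it, a contradiction.

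*The pattern.* Mark as flat the at most two levels outside $I$, the at most $2d$ levels in $I$ with $h'<0$, and the at most $d$ levels in $I$ with $h'=0$. Group the other indices by the connected component of $\{s>0:h'(s)>0\}$ that contains $w_i$, and mark these groups curved. There are at most $d+1$ groups, and each is an index interval because $\mathbf w\in K_n$. The total is at most $4d+3$.

Let $J$ be curved. The vector $(h(w_i))_{i\in J}$ is nonincreasing and has the same ties as $\mathbf w_J$. Since $J$ is a union of levels, the multipliers $\mu_i$ at its two boundaries vanish. By (3.2) and Lemma 2.1(c), $h(w_i)=y_{J,i}(\boldsymbol\nu)$ for all $i\in J$. □

## 4. Rational Templates.

Theorem 3.3 leaves polynomially many families, each with boundedly many parameters. Their entries are algebraic functions of the parameters, and a sum of $n$ such functions may have exponential degree. We therefore replace them by rational functions.

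**4.1. Approximation and Repair.** The first lemma approximates the real roots of a polynomial by rational functions of its coefficients, uniformly and with no assumption on root separation. It is in the spirit of Newman's approximation of $|s|$ [16]. Its logarithmic dependence on the accuracy is essential here. The approximation schemes of [20] for sums of algebraic functions depend polynomially on $1/\varepsilon$.

**Lemma 4.1 (rational approximation of roots).** *Given rationals $R\ge1$ and $\eta\in(0,1]$, one can compute in polynomial time a list $\mathcal L(R,\eta)$ of rational functions on $\mathbb R^{d+1}$ with the following property. If $\mathbf a\ne\mathbf0$ and $z\in[-R,R]$ is a root of $\sum_{i=0}^da_is^i$, then some $r\in\mathcal L(R,\eta)$ is defined at $\mathbf a$ and satisfies $|r(\mathbf a)-z|\le\eta$.*

Approximating the entries perturbs the power sums, which may make $g$ infinite. The second lemma restores them exactly.

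**Lemma 4.2 (restoring the power sums).** *There is a positive integer $c=c(d)$ with the following property. Let $R\ge1$, $0\le\alpha\le\beta\le R$ and $\delta\in(0,1]$. Let $\mathbf w,\tilde{\mathbf w}\in[\alpha,\beta]^n$ satisfy*

$$\|\tilde{\mathbf w}-\mathbf w\|_\infty\le\eta:=\frac{\delta^d}{c\,nR^{d^2}}.\tag{4.1}$$

*Then there is $\mathbf w'\in[\alpha,\beta]^n$ with $\mathbf p(\mathbf w')=\mathbf p(\mathbf w)$ and $\|\mathbf w'-\mathbf w\|_\infty\le6\delta$ such that either*

*(a) $\mathbf w'$ differs from $\tilde{\mathbf w}$ in at most $d$ entries, or*

*(b) $\mathbf w'$ has at most $(d+1)(d+2)$ distinct entries.*

Both lemmas are proved in Appendix A.

**4.2. Computing the Templates.** A *template* is a tuple $\boldsymbol\omega=(\omega_1,\dots,\omega_n)$ of rational functions in boundedly many variables. Given rational $\mathbf C$, $R\ge1$ and $\varepsilon$, set

$$\delta=\frac{\varepsilon}{12dR^d(1+\|\mathbf C\|_1)},$$

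and define $\eta$ by (4.1).

Fix a pattern. Its parameter vector $\mathbf z$ consists of $\boldsymbol\nu$, the coefficients of $q$, and two numbers $\alpha_J,\beta_J$ for each interval $J$. The *candidates* for an index $i$ in a curved interval $J$ are the following rational functions of $\mathbf z$:

- the coordinates $\alpha_J$ and $\beta_J$;
- the members of $\mathcal L(R,\eta)$ evaluated at the coefficients of $q(s)-m_{jk}(\boldsymbol\nu)s^{b-1}$, for all $j\le k$ in $J$.

For a candidate $r$, let $E_{i,r}$ be the set of $\mathbf z$ at which $r$ is defined, $r(\mathbf z)\in[\alpha_J,\beta_J]$, and

$$\exists s\in[\alpha_J,\beta_J]:\qquad q(s)=y_{J,i}(\boldsymbol\nu)s^{b-1},\qquad|r(\mathbf z)-s|\le\eta.\tag{4.2}$$

**Algorithm 1** Computing the Templates

> **Input:** $\mathbf C$, $R$, $\varepsilon$. **Output:** a list $\mathcal T(\mathbf C,R,\varepsilon)$.
>
> 1. For every pattern, compute formulas for all the sets $E_{i,r}$, and all sign vectors of the polynomials in these formulas.
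> 2. For each sign vector, put $\omega_i=\alpha_J$ if $i$ lies in a flat interval $J$. For every other $i$, let $\omega_i$ be the first candidate $r$ whose formula for $E_{i,r}$ is satisfied. Skip the sign vector if some $i$ has no such candidate.
> 3. For each resulting template and each set of at most $d$ indices, form the template in which those components are replaced by new variables.
> 4. For each template from step 3, find all weak orders that its components attain. For each order, output the template with its components sorted accordingly.
> 5. For each partition of $[n]$ into at most $(d+1)(d+2)$ index intervals, output the template that assigns one variable to each interval.

**Theorem 4.3 (template cover).** *Algorithm 1 runs in polynomial time. Every $\mathbf v\in K_n\cap(0,R]^n$ has an $\varepsilon$-substitute that is a value of a template in $\mathcal T(\mathbf C,R,\varepsilon)$.*

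*Proof.* There are polynomially many patterns and candidates. By (3.1), the relation $y=y_{J,i}(\boldsymbol\nu)$ is a Boolean combination of $O(n^2)$ linear inequalities. Hence $E_{i,r}$ has a description of polynomial size with two quantified variables, $s$ and $y$. Steps 1 and 2 take polynomial time by Theorem 2.5. So does step 4, by Theorem 2.5(b) applied to the numerators and denominators of the differences $\omega_i-\omega_j$. Steps 3 and 5 involve polynomially many choices.

Given $\mathbf v$, Theorem 3.3 provides an $(\varepsilon/2)$-substitute $\mathbf w$ that follows a pattern. Let $\mathbf z^*$ consist of the associated $\boldsymbol\nu$ and $q$, together with $\alpha_J=\min\mathbf w_J$ and $\beta_J=\max\mathbf w_J$.

Let $i$ lie in a curved interval $J$. The polynomial $q(s)-y_{J,i}(\boldsymbol\nu)s^{b-1}$ has degree $d$. Since $h$ is strictly increasing on $[\alpha_J,\beta_J]$, its only root in that interval is $w_i$. Moreover, $y_{J,i}(\boldsymbol\nu)$ equals one of the means $m_{jk}(\boldsymbol\nu)$. By Lemma 4.1, some candidate is within $\eta$ of $w_i$ at $\mathbf z^*$. If its value lies outside $[\alpha_J,\beta_J]$, then $\alpha_J$ or $\beta_J$ is closer still. Thus $\mathbf z^*\in E_{i,r}$ for some $r$.

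The sign vector of $\mathbf z^*$ therefore yields a template $\boldsymbol\omega$ in step 2. By (4.2) and the uniqueness of the roots, $\tilde{\mathbf w}=\boldsymbol\omega(\mathbf z^*)$ lies in $[v_n,v_1]^n$ and satisfies $\|\tilde{\mathbf w}-\mathbf w\|_\infty\le\eta$.

Let $\mathbf w'$ be given by Lemma 4.2 with $[\alpha,\beta]=[v_n,v_1]$, and put $\hat{\mathbf w}=(\mathbf w')^\downarrow$. This vector is a value of a template from step 4 in case (a), and from step 5 in case (b). It lies in $[v_n,v_1]^n$ and has the power sums of $\mathbf v$. By Lemma 2.1(b), $\|\hat{\mathbf w}-\mathbf w\|_\infty\le6\delta$. Consequently,

$$\|\mathbf C(\hat{\mathbf w}^b-\mathbf v^b)\|_2\le6\delta\,bR^{b-1}\|\mathbf C\|_1+\varepsilon/2\le\varepsilon.\qquad\square$$

The list does not depend on $\Phi$ or $\phi$. One list therefore serves all penalties with the same $b$ and $d$.

## 5. Methods.

**5.1. The Ordered Problem.** An instance of (O) consists of a power-sum function $g$ of type $d$, a matrix $\mathbf C\in\mathbb Q^{d\times n}$, a rational $R\ge1$, a semialgebraic function $\phi:\mathbb R^d\to\mathbb R$, and a rational Lipschitz constant $L\ge1$ for $\phi$ on $\mathbf C[-R,R]^n$.

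Put $\varepsilon'=\varepsilon/(2L(2d+3))$. To form a *signed template*, partition $[n]$ into at most $2d+3$ index intervals and choose one of the following for each interval $J$:

- the sign $+1$ and a template in $\mathcal T(\mathbf C_J,R,\varepsilon')$;
- the sign $-1$ and a template in $\mathcal T(\bar{\mathbf C}_J,R,\varepsilon')$ with its components reversed, where $\bar{\mathbf C}_J$ is $\mathbf C_J$ with its columns reversed;
- the sign $0$ and the template whose components all equal $1$.

Different intervals use separate variables. Concatenation gives signs $\varsigma_i$ and a template $\boldsymbol\omega$. We define $u_i(\mathbf z)=\varsigma_i\,\omega_i(\mathbf z)^b$.

**Algorithm 2** Solving the Ordered Problem

> **Input:** an instance of (O) and $\varepsilon$.
>
> 1. For every signed template, compute a formula for the set $W$ of triples $(\mathbf z,\mathbf t,\gamma)$ such that $\boldsymbol\omega(\mathbf z)$ is defined and positive, $\mathbf u(\mathbf z)\in K_n\cap[-R,R]^n$, and
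> $$\phi(\mathbf C\mathbf u(\mathbf z))+\Phi(\mathbf t,\mathbf S(\mathbf u(\mathbf z),\mathbf t))\le\gamma.$$
> 2. If all these sets are empty, report that the value of (O) is $\infty$.
> 3. Otherwise, let $\gamma^*$ be the infimum of $\gamma$ over all of them. Find a triple with $\gamma\le\gamma^*+\varepsilon/2$ and return $\mathbf u(\mathbf z)$.

**Theorem 5.1 (the ordered problem).** *For fixed $d$, Algorithm 2 runs in time polynomial in the size of the instance and $\log(1/\varepsilon)$. It decides whether the infimum $v^*$ of (O) is finite. If so, it returns an algebraic point $\hat{\mathbf u}\in K_n\cap[-R,R]^n$ with*

$$\phi(\mathbf C\hat{\mathbf u})+g(\hat{\mathbf u})\le v^*+\varepsilon.$$

*Proof.* We first prove correctness. We have $v^*>-\infty$, because $g\ge0$ and $\phi$ is bounded on $\mathbf C[-R,R]^n$. Every triple in a set $W$ gives a feasible point of value at most $\gamma$, so $\gamma^*\ge v^*$.

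Conversely, let $\mathbf u\in K_n\cap[-R,R]^n$ and $\mathbf t$ satisfy $\Phi(\mathbf t,\mathbf S(\mathbf u,\mathbf t))<\infty$. The cells of $\mathbf t$ split $[n]$ into at most $2d+3$ index intervals $J$, and $\mathbf u_J$ has constant sign on each. Apply Theorem 4.3 to $|\mathbf u_J|^{1/b}$ for each positive interval, and to the reversal of this vector for each negative interval.

This gives a signed template and a point $\mathbf z$ such that every entry of $\mathbf u(\mathbf z)_J$ lies between the extreme entries of $\mathbf u_J$. The entries thus stay in their cells, and $\mathbf u(\mathbf z)\in K_n\cap[-R,R]^n$. By Remark 2.3,

$$\mathbf S(\mathbf u(\mathbf z),\mathbf t)=\mathbf S(\mathbf u,\mathbf t).$$

Also, $\|\mathbf C(\mathbf u(\mathbf z)-\mathbf u)\|_2\le(2d+3)\varepsilon'=\varepsilon/(2L)$. Hence some $W$ is nonempty and

$$\gamma^*\le\phi(\mathbf C\mathbf u)+\Phi(\mathbf t,\mathbf S(\mathbf u,\mathbf t))+\varepsilon/2.$$

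Taking the infimum over $\mathbf u$ and $\mathbf t$ gives $\gamma^*\le v^*+\varepsilon/2$, which proves correctness.

We turn to the running time. There are polynomially many signed templates. For each, use Theorem 2.5(b) to enumerate the sign vectors of the numerators and denominators of all the functions $u_i(\mathbf z)-t_j$. A sign vector fixes the index sets in Definition 2.2. Where $\boldsymbol\omega(\mathbf z)>\mathbf0$ we have $w_i=\varsigma_i\omega_i(\mathbf z)$. Therefore, on each sign vector, the boundedly many entries of $\mathbf S(\mathbf u(\mathbf z),\mathbf t)$ and $\mathbf C\mathbf u(\mathbf z)$ are sums of at most $n$ rational functions, and can be computed in polynomial time.

Introduce an existentially quantified variable for each of these entries, and one for an upper bound on $\phi$. Theorem 2.5(a) then yields formulas for $W$ and for its projection onto the $\gamma$-axis. If nonempty, the union of the projections is a half-line whose endpoint $\gamma^*$ is a root of a computed nonzero polynomial. Thus $\log(1+|\gamma^*|)$ is polynomially bounded, and bisection finds a rational $\gamma\in(\gamma^*,\gamma^*+\varepsilon/2]$. Finally, Theorem 2.5(b) gives an algebraic point $(\mathbf z,\mathbf t)$ for this $\gamma$. □

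**5.2. The Proximal Mapping.** An *$\varepsilon$-prox vector* of $G$ at $\mathbf x$ is a point whose value in (1.1) is within $\varepsilon$ of the infimum. In particular, it satisfies exactly all the constraints encoded in $G$.

**Theorem 5.2 (proximal mapping).** *Fix $d$. Let $g\not\equiv\infty$ be a power-sum function of type $d$, let $\mathbf C\in\mathbb Q^{d\times n}$, and let $\phi$ be semialgebraic with a given Lipschitz constant $L$ on $\mathbb R^d$. For every $\mathbf x\in\mathbb Q^n$, an $\varepsilon$-prox vector of*

$$G(\mathbf u)=g(\mathbf u)+\phi(\mathbf C\mathbf u^\downarrow)$$

*can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. If $g$ is invariant under sign changes, the same holds for $G(\mathbf u)=g(\mathbf u)+\phi(\mathbf C|\mathbf u|^\downarrow)$.*

*Proof.* Let $F$ be the objective of (1.1). We first confine the problem to a box. Some pair $(\mathbf u,\mathbf t)$ has $\Phi(\mathbf t,\mathbf S(\mathbf u,\mathbf t))<\infty$. Applying Lemma 2.4 in each cell and using Remark 2.3, we may assume that $\mathbf u$ has at most $(2d+3)(d+2)$ distinct entries.

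Enumerate the multiplicities and signs of these entries, and regard the corresponding values of $w_i$ as variables. As in the proof of Theorem 5.1, Theorem 2.5 produces algebraic $\mathbf u^0$, $\mathbf t$ and $\gamma$ with $\Phi(\mathbf t,\mathbf S(\mathbf u^0,\mathbf t))\le\gamma$. This gives an integer $U\ge F(\mathbf u^0)$ of polynomial length. Since

$$F(\mathbf u)\ge\tfrac12\|\mathbf u-\mathbf x\|_2^2+\phi(\mathbf0)-L\|\mathbf C\|_1\|\mathbf u\|_\infty,$$

we can compute an integer $R$ of polynomial length such that $F>U$ outside $[-R,R]^n$.

Relabel the coordinates so that $\mathbf x\in K_n$. By the symmetry of $G$ and Lemma 2.1(a), $F(\mathbf u^\downarrow)\le F(\mathbf u)$. On $K_n$ we have

$$F(\mathbf u)=\tfrac12\|\mathbf x\|_2^2+\big[\phi(\mathbf C\mathbf u)-\mathbf x^T\mathbf u\big]+\big[g(\mathbf u)+\tfrac12p_{2b}(\mathbf w)\big].$$

The first bracket is a Lipschitz function of $d+1$ linear forms, and the second is a power-sum function of type $2d$. Theorem 5.1 applies with $2d$ in place of $d$.

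In the sign-invariant case, giving $u_i$ the sign of $x_i$ does not increase $F$. We may therefore replace $\mathbf x$ by $|\mathbf x|$, add the constraint $\mathbf u\ge\mathbf0$ to $g$ by means of one more threshold, apply the first part, and restore the signs. □

With $\phi=0$, the theorem covers the penalties of Table 1 and their combinations. Linear functions $\phi$ add sorted $\ell_1$ penalties with arbitrary weights, or the fusion penalty $\sum_{i<j}|u_i-u_j|=\sum_i(n+1-2i)u_i^\downarrow$.

**Remark 5.3 (matrices).** Let $G$ be invariant under signed permutations, and let $\mathbf X=\mathbf U\operatorname{Diag}(\mathbf x)\mathbf V^T$ be a singular value decomposition. Von Neumann's trace inequality gives $\|\mathbf Y-\mathbf X\|_F\ge\|\boldsymbol\sigma(\mathbf Y)-\mathbf x\|_2$, where $\boldsymbol\sigma$ denotes the singular values. An $\varepsilon$-prox vector $\hat{\mathbf u}$ of $G$ at $\mathbf x$ thus yields the $\varepsilon$-prox point $\mathbf U\operatorname{Diag}(\hat{\mathbf u})\mathbf V^T$ of $G\circ\boldsymbol\sigma$ at $\mathbf X$.

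**5.3. Concave Objectives of Fixed Rank.** For concave $\phi$, only polynomially many orders need to be examined. This enumeration is familiar from fixed-rank maximization [1, 8, 12], where it is combined with a solver for a fixed support. Theorem 5.1 provides a solver for a fixed order, for every power-sum function.

**Theorem 5.4 (no prescribed order).** *Consider an instance of (O) in which $\phi$ is concave on $\mathbb R^d$. The conclusions of Theorem 5.1 hold for*

$$\min\{\phi(\mathbf C\mathbf u)+g(\mathbf u):\mathbf u\in[-R,R]^n\}.$$

*Proof.* By Theorem 2.5(b), we can list in polynomial time permutations among which, for every $\boldsymbol\nu\in\mathbb R^d$, one sorts $\mathbf C^T\boldsymbol\nu$. Given $\mathbf u$, let $-\boldsymbol\nu$ be a supergradient of $\phi$ at $\mathbf C\mathbf u$. Let $\mathbf u'$ be the rearrangement of $\mathbf u$ that is sorted by the listed permutation for $\boldsymbol\nu$. Then $g(\mathbf u')=g(\mathbf u)$, and Lemma 2.1(a) gives

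$$\phi(\mathbf C\mathbf u')\le\phi(\mathbf C\mathbf u)-(\mathbf C^T\boldsymbol\nu)^T(\mathbf u'-\mathbf u)\le\phi(\mathbf C\mathbf u).$$

It therefore suffices to perform step 1 of Algorithm 2 for each listed permutation of the columns of $\mathbf C$, and steps 2 and 3 on all the resulting sets. □

For example, if $\mathbf A$ has a fixed number of rows, one can maximize $\|\mathbf A\mathbf u\|_2^2-g(\mathbf u)$ over the unit sphere in polynomial time. One can also compute the proximal mapping over a box in a metric $\mathbf I-\mathbf A^T\mathbf A\succ\mathbf0$.

## 6. The Role of the Assumptions.

**6.1. Arbitrary Convex Symmetric Sets.** The algorithm of [6] needs no algebraic description of its convex set. We now determine which penalties share this feature of the $\ell_0$-norm.

Fix a lower semicontinuous function $\rho:\mathbb R\to[0,\infty)$. Suppose that finitely many rational breakpoints, including $0$, divide $\mathbb R$ into open intervals on each of which $\rho(s)$ is a polynomial in $|s|^{1/b}$ with rational coefficients. For a nonempty closed convex symmetric set $B$, consider

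$$\min_{\mathbf u\in B}\ \tfrac12\|\mathbf u-\mathbf x\|_2^2+\sum_i\rho(u_i).\tag{6.1}$$

**Theorem 6.1 (dichotomy).**

*(a) If $\rho''\ge-1$ away from the breakpoints, then for every $B$, problem (6.1) reduces to polynomially many convex problems over intersections of $B$ with boxes.*

*(b) Otherwise, solving (6.1) to accuracy $\varepsilon$ is NP-hard. This holds even for nonnegative symmetric polytopes over which linear functions can be optimized in polynomial time.*

*Proof.* (a) Call the breakpoints and the open intervals *pieces*. Assume that $\mathbf x\in K_n$. A minimizer exists, and by Lemma 2.1(a) it can be taken in $K_n$. Its entries are then assigned to pieces monotonically, and there are polynomially many such assignments.

For each assignment, restrict $u_i$ to the closure of its piece, and replace $\rho$ there by its continuous extension from that piece. The resulting problem is convex. By lower semicontinuity its objective is at least that of (6.1), with equality at the minimizer for the correct assignment. The best of these solutions solves (6.1).

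(b) Put $\chi(s)=s^2/2+\rho(s)$. There are rationals $\alpha<\beta$ and $\kappa>0$ such that $[\alpha,\beta]$ contains no breakpoint and $\chi''\le-2\kappa$ on it. We construct $B\subseteq[\alpha,\beta]^n$. If this interval is negative, nonnegativity in the statement is understood after the change of variables $\mathbf u\mapsto-\mathbf u$; for even $\rho$ no such change is needed.

We reduce from Subset Sum [15], with distinct integers $a_1>\dots>a_n>0$ and an integer target $0\le a_0\le\sum_{i=1}^na_i$. Let $\mathbf a=(a_1,\dots,a_n)$, $\delta=(\beta-\alpha)/(2n)$ and $c_i=\alpha+2(n-i)\delta$. Define

$$Z=\{\mathbf c+\delta\mathbf z:\ \mathbf z\in[0,1]^n,\ \mathbf a^T\mathbf z=a_0\}\subseteq K_n,$$

and let $B$ be the convex hull of all permutations of the points of $Z$. A linear function is maximized over $B$ by sorting its coefficients and solving a linear program over $Z$.

The function $\mathbf a^T\mathbf u$ has a constant value $\gamma$ on $Z$. Consecutive entries of a point of $Z$ differ by at least $\delta$. Hence $\mathbf a^T\mathbf u\le\gamma-\delta$ at every nontrivial permutation of such a point, as is seen by swapping an adjacent pair that is out of order. Every $\mathbf u\in B$ can thus be written as $(1-\theta)\mathbf v+\theta\mathbf v'$ with $\mathbf v\in Z$, $\theta\in[0,1]$ and

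$$\gamma-\mathbf a^T\mathbf u\ge\theta\delta,\qquad\|\mathbf u-\mathbf v\|_1\le2n^2\theta\delta.\tag{6.2}$$

Let $\ell_i$ be the affine function that agrees with $\chi$ at $c_i$ and $c_i+\delta$, and let $y_i$ be its slope. Put $H(\mathbf u)=\sum_i(\chi(u_i)-\ell_i(u_i))$. Any integer $\Lambda\ge2\max_{[\alpha,\beta]}|\chi'|$ is a Lipschitz constant of $H$ on $[\alpha,\beta]^n$ in the $\ell_1$-norm.

Take $\mathbf x=\mathbf y+2n^2\Lambda\mathbf a$. Up to a computable constant, the objective of (6.1) is

$$H(\mathbf u)+2n^2\Lambda(\gamma-\mathbf a^T\mathbf u).$$

By (6.2) this is at least $H(\mathbf v)$, so its minimum over $B$ equals $\min_ZH$. Strong concavity gives

$$H(\mathbf c+\delta\mathbf z)\ge\kappa\delta^2\sum_iz_i(1-z_i),$$

and $H$ vanishes when $\mathbf z$ is binary. The minimum is therefore zero if the Subset Sum instance is solvable. Otherwise, rounding a feasible $\mathbf z$ to a nearest binary vector $\bar{\mathbf z}$ gives

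$$1\le|\mathbf a^T(\mathbf z-\bar{\mathbf z})|\le2a_1\sum_iz_i(1-z_i),$$

so the minimum is at least $\kappa\delta^2/(2a_1)$. This gap has polynomial length. Since $B\subseteq[\alpha,\beta]^n$, half of it survives rounding $\mathbf y$ to polynomially many bits. □

The $\ell_0$ penalty falls under (a), and $\rho(s)=|s|^p$ with rational $0<p<1$ falls under (b). For the latter, convexity and symmetry of $B$ do not suffice. Bounded type does, by Theorem 5.2.

**6.2. The Order and the Type.**

**Proposition 6.2.**

*(a) Already for $d=2$, problem (O) without the order constraints is NP-hard. So is the proximal problem in a metric $\mathbf I+\mathbf a\mathbf a^T$.*

*(b) If $d$ is part of the input, computing an $\varepsilon$-prox vector of a power-sum function is NP-hard. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm does so in time $f(d)$ times a polynomial whose degree is independent of $d$, with $f$ computable.*

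*Proof.* (a) Let $g$ be the indicator of $\{0,1\}^n$, let $\mathbf x=(\frac12,\dots,\frac12)$, and let $\mathbf a$ be an instance of Partition [15]. On $\{0,1\}^n$, the term $\|\mathbf u-\mathbf x\|_2^2$ is constant. The term $(\mathbf a^T(\mathbf u-\mathbf x))^2$ is zero for a balanced partition and at least $1/4$ otherwise.

(b) Let $g$ be the indicator of the vectors in which some $d$ entries sum to an integer $a_0$. It has type $d$: require that $t_1\le\dots\le t_d$, that $\sum_jt_j=a_0$, and that at least $k-j+1$ entries equal $t_j$ whenever $j\le k$ and $t_j=t_k$. For an integer vector $\mathbf x$, the value of (1.1) is zero if some $d$ entries of $\mathbf x$ sum to $a_0$. Otherwise it is at least $1/(2d)$, by the Cauchy–Schwarz inequality. Distinguishing these cases is NP-hard, and is W[1]-hard with parameter $d$ [9]. □

## Appendix A. Proofs of the Approximation and Repair Lemmas.

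**A.1. Proof of Lemma 4.1.** We run Newton's method symbolically from a short list of starting points. The convergence estimate is of the kind introduced by Smale [18]. We use Markov's inequality: on an interval of length $\Delta$, a polynomial $Q$ of degree at most $m$ satisfies $\max|Q'|\le(2m^2/\Delta)\max|Q|$.

By induction on $m\le d$, we construct a list $\mathcal L_m(R,\eta)$ that works for polynomials $P(s)=\sum_{i\le m}a_is^i$ of degree exactly $m$. The union of these lists proves the lemma. Take $\mathcal L_0=\emptyset$ and $\mathcal L_1=\{-a_0/a_1\}$.

*Construction.* For $m\ge2$, put $\kappa=1/(24m^2)$. Let $\mathcal A$ consist of the zero function, the list $\mathcal L_{m-1}(2R,\kappa\eta)$ evaluated at the coefficients of $P'$, and the list $\mathcal L_{m-2}(2R,\kappa\eta)$ evaluated at those of $P''$. Let

$$\mathcal G=\{\pm j2^k:\ j,k\in\mathbb Z,\ 1\le j\le2/\kappa,\ \kappa\eta/4\le2^k\le R\}.$$

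Every $s$ with $\eta/2\le|s|\le R$ is within $\kappa|s|$ of a member of $\mathcal G$, as is seen by choosing $2^k\in(\kappa|s|/2,\kappa|s|]$.

Let $N(s)=s-P(s)/P'(s)$ and $T=\lceil\log_2\log_2(2R/\eta)\rceil$. The list $\mathcal L_m(R,\eta)$ consists of $\mathcal A$ and the $T$-fold iterates of $N$ starting from $r+\gamma$, for all $r\in\mathcal A$ and $\gamma\in\mathcal G$.

*Size.* For integer polynomials $U,V$ in $\mathbf a$,

$$N(U/V)=\frac{\sum_{i=0}^m(i-1)a_iU^iV^{m-i}}{\sum_{i=1}^m i\,a_iU^{i-1}V^{m-i+1}}.$$

The denominator is $V^mP'(U/V)$, so this expression is defined wherever $V\ne0$ and the Newton step is defined. A step multiplies the degrees and the logarithms of the coefficient $\ell_1$-norms by at most $m$, up to bounded additive terms. Since $m^T$ is polynomial in $\log(2R/\eta)$ and the induction has bounded depth, the list is computed in polynomial time.

*Accuracy.* Let $z\in[-R,R]$ be a root of $P$. Let $\zeta$ be a point nearest to $z$ among $0$ and the real zeros of $P'P''$, and put $\Delta=|z-\zeta|$. Then $\Delta\le R$ and $|\zeta|\le2R$. By induction, some $r\in\mathcal A$ satisfies $|r(\mathbf a)-\zeta|\le\kappa\eta$. If $\Delta\le\eta/2$, this $r$ is within $\eta$ of $z$.

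Otherwise, choose $\gamma\in\mathcal G$ within $\kappa\Delta$ of $z-\zeta$. With $\Gamma=2m^2/\Delta$, the point $s_0=r(\mathbf a)+\gamma$ satisfies

$$|s_0-z|\le3\kappa\Delta=\frac1{4\Gamma}.$$

Neither $P'$ nor $P''$ vanishes on $(z-\Delta,z+\Delta)$, so $|P'|$ is monotone there. On one of $[z-\Delta,z]$ and $[z,z+\Delta]$, its maximum is therefore $|P'(z)|>0$. Repeated use of Markov's inequality on that interval gives

$$|P^{(j+1)}(z)|\le\Gamma^j|P'(z)|\qquad(j\ge0).$$

For $|s-z|\le1/(4\Gamma)$, Taylor expansion and $e^{1/4}<1.3$ now yield

$$|P'(s)|\ge0.7\,|P'(z)|,\qquad|P''(s)|\le1.3\,\Gamma|P'(z)|.$$

For some $\xi$ between $s$ and $z$ we have $N(s)-z=P''(\xi)(s-z)^2/(2P'(s))$. Hence $|N(s)-z|\le\Gamma|s-z|^2$. All Newton iterates $s_j$ from $s_0$ are thus defined, and $\Gamma|s_j-z|\le4^{-2^j}$. Since $1/\Gamma\le R$, we obtain $|s_T-z|\le R\,4^{-2^T}\le\eta$. □

**A.2. Proof of Lemma 4.2.** Choose a maximal set $T$ of indices whose values $w_i$ are at least $3\delta$ apart from each other and at least $3\delta$ away from $\alpha$ and $\beta$.

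Suppose first that $|T|<d$. By maximality, every entry of $\mathbf w$ is within $3\delta$ of one of the at most $d+1$ points $\alpha$, $\beta$ and $w_i$ with $i\in T$. Split the entries accordingly into at most $d+1$ groups of diameter at most $6\delta$. Apply Lemma 2.4 to each group, within the smallest interval that contains it. This gives alternative (b).

Otherwise, discard indices so that $|T|=d$. Define $\mathbf s\in\mathbb R^d$ by

$$s_l=p_l(\mathbf w)-\sum_{i\notin T}\tilde w_i^l.$$

Then $\|\mathbf s-\mathbf p(\mathbf w_T)\|_\infty\le ndR^{d-1}\eta$, which is at most $1$ if $c\ge d$.

Newton's identities give a polynomial $E(y;\mathbf s)$, monic of degree $d$ in $y$, whose $d$ complex roots have power sums $s_1,\dots,s_d$. It has total degree at most $d$, and its coefficients depend only on $d$. For $|y|\le R$ and $\|\mathbf s\|_\infty\le2dR^d$, it is therefore Lipschitz in $\mathbf s$, in the $\ell_\infty$-norm, with constant $c_1R^{d(d-1)}$ for some $c_1=c_1(d)\ge1$. Take an integer $c>dc_1$. By (4.1),

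$$\Big|E(y;\mathbf s)-\prod_{i\in T}(y-w_i)\Big|\le c_1ndR^{d^2-1}\eta<\delta^d\qquad(|y|\le R).$$

For each $i\in T$, the product has opposite signs at $w_i-\delta$ and $w_i+\delta$, and absolute value at least $\delta^d$ at both points. Hence $E(\cdot\,;\mathbf s)$ has a root $w_i'\in(w_i-\delta,w_i+\delta)\subseteq[\alpha,\beta]$. These $d$ intervals are disjoint, so the $w_i'$ are all the roots, and $\sum_{i\in T}(w_i')^l=s_l$ for $1\le l\le d$.

Set $w_i'=\tilde w_i$ for $i\notin T$. Then $\mathbf p(\mathbf w')=\mathbf p(\mathbf w)$ and $\|\mathbf w'-\mathbf w\|_\infty\le\delta$, which gives alternative (a). □
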